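# Globally optimal model reference tuning from data, with robust stability guarantees, for minimum and non-minimum phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico and Farina tune two tracking schemes, one with static feedforward and one with integral action, by combining Virtual Reference Feedback Tuning with Set Membership identification. Their optimality result needs a filter that depends on the unknown closed loop, and it concerns a minimization that ignores stability. We minimize the true model reference cost over all stabilizing gains of the same two schemes. The plant is stable, single-input and single-output, of known minimal order $n$, and has no zeros on the unit circle. It may be non-minimum phase.

For a first-order reference model with the plant's delay and unit weight, and for all-pole models with suitable weights, we solve the problem exactly. An explicit inequality decides whether a minimizer exists. If it does, it is the only stationary point, and it follows in closed form from the root of one monotone scalar equation. For any fixed stable rational model and weight, the weight having no zeros on the unit circle, an $\epsilon$-optimal gain is computed in a number of operations polynomial in $n$, $1/\epsilon$ and a logarithmic condition measure of the plant zeros.

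Both solutions are embedded in a Linear Matrix Inequality problem built from one experiment. Under a bound on the input-noise correlations, every feasible point is robustly stabilizing. With exciting data and a small enough bound, the optimality guarantees carry over to the true plant.

## I. Introduction

Many data-based design methods ask the closed loop to resemble a reference model. The resulting cost is not convex in the controller gains, so it is usually replaced by a surrogate. Virtual Reference Feedback Tuning (VRFT) [2] uses a quadratic one, and relies on a data filter to bring it close to the original.

Stability guarantees for such designs have been obtained from small-gain conditions [3] and from Lyapunov inequalities [4]–[7]. These works optimize or bound a surrogate, such as the residual of a matching equation. Stabilization from noisy input-output data is treated in [8], [9]. The $H_2$ synthesis in [10] does not impose the controller structure considered here. For non-minimum phase plants, VRFT is modified in [11] by letting the reference model absorb the unstable zeros, which changes the cost.

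Less is known about the true cost with a prescribed controller structure. Iterative convexification reaches a local optimum or a saddle point [12]. The global convergence conditions of [13] rely on the reference model being attainable, or nearly so. Reflecting the unstable zeros [14] is a classical rule, but it is not optimal for the present problem. Structured synthesis in general is NP-hard [15], [16].

The closest work is that of D'Amico and Farina [1]. Their Theorems 1 and 2 state that a Linear Matrix Inequality (LMI) problem is asymptotically equivalent to the unconstrained minimization of the model reference cost. Further LMIs give robust stability on a Set Membership (SM) polytope. The equivalence has two requirements:

- the filter must be built from the unknown closed loop;
- a matrix variable must be proportional to a data covariance.

As noted in [1], the first cannot be implemented and the second may conflict with stability. Both are therefore approximated, and no optimality guarantee remains.

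This paper removes both requirements and keeps the controllers and the stability LMIs of [1]. We first show that, for a non-minimum phase plant and an all-pole model, no fixed filter yields the right minimizer. Theorem 1 then gives the global optimum over all stabilizing gains in closed form, for a class of models and weights that includes every example in [1]. For bounded martingale-driven noise and sufficiently many exciting data $N_d$, its data-based version has excess cost $O(1/N_d)$ at any fixed confidence. Theorem 2 gives a polynomial approximation scheme for fixed general models and weights. To our knowledge, both results are new.

Optimality is proved once the uncertainty set is small enough, and we construct a set that shrinks with the data. For larger sets we guarantee only robust stability, as does the algorithm implemented in [1].

Several tools are borrowed. The parameterization is the cascade synthesis of Darlington and Youla [17], [18]. The optimal sections turn out to commute, in the manner of Zobel's image-matched filters [19]. List trimming comes from knapsack approximation [20], correlation-based parameter bounds from [21], and the stability LMI from [22].

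Section II states the problem, and Section III builds the uncertainty set and the LMIs. Section IV parameterizes the stabilizing gains. Sections V and VI contain the two theorems, Section VII revisits the examples of [1], and Section VIII concludes.

**Notation.** The variable $z$ stands for the backward shift, so a polynomial in $z$ is stable if it has no zeros in $|z|\le1$. For transfer functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the normalized $L^2$ norm and inner product on the unit circle. We write $\chi_*(s)=\chi(-s)$ and $\mathbf 1=[1\;\,1]^T$. The set $\mathcal H_m$ consists of the real polynomials $\chi(s)$ of degree exactly $m$, with $\chi(0)=1$ and all zeros in $\operatorname{Re}s<0$.

## II. Problem statement

The plant is $y(k)=P(z)u(k)+d(k)$, where $d$ is measurement noise and
$$P=\frac BA,\qquad A(z)=1-\sum_{i=1}^n\theta_iz^i,\qquad B(z)=\sum_{i=1}^n\theta_{n+i}z^i .$$
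The true parameter $\theta^o\in\mathbb R^{2n}$ is unknown.

**Assumption 1.**
- $A$ is stable;
- $A$ and $B$ are coprime, and $n=\max(\deg A,\deg B)$ is known;
- $B$ has no zeros on the unit circle. □

Zeros on the circle are excluded in [1] only at $z=1$. Assumption 1 is preserved under small changes of $\theta$.

Both schemes of [1] have the form $u(k)=Kx(k)+f\bar y(k)$, where $\bar y$ is the reference.

- *Feedforward action* ($\iota=0$). The state is $x(k)=[y(k)\cdots y(k-n+1)\;\,u(k-1)\cdots u(k-n+1)]^T$. As in [1], $P(1)$ is known and $f$ is chosen to give unit static gain.
- *Integral action* ($\iota=1$). The state is augmented with $x_I(k+1)=x_I(k)+\bar y(k)-y(k)$, and $f$ is the entry of $K$ that multiplies $x_I$.

The state dimension is $m=2n-1+\iota$. The closed-loop matrix is $\mathcal A_\theta+\mathcal B_\theta K$, with $\mathcal A_\theta,\mathcal B_\theta$ affine in $\theta$. In polynomial form the control law is
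$$Ru=f\bar y-Sy,\qquad R=(1-z)^\iota R_0,\qquad f=\frac{R(1)}{P(1)}+S(1).$$
The gain $K$ is in affine bijection with the pairs $(R_0,S)$ such that $R_0(0)=1$, $\deg R_0\le n-1$ and $\deg S\le n-1+\iota$. The characteristic polynomial $\det(I-z(\mathcal A_\theta+\mathcal B_\theta K))$ and the transfer function from $\bar y$ to $y$ are
$$\Delta_K=AR+BS,\qquad M_K(z)=\frac{B(z)}{B(1)}\,\frac{\Delta_K(1)}{\Delta_K(z)}. \tag{1}$$

If two gains have the same $\Delta_K$, coprimality shows that their pairs $(R_0,S)$ differ by a polynomial multiple of $(B,-(1-z)^\iota A)$. The degree bounds force this multiple to vanish. By counting dimensions, $K\mapsto\Delta_K$ is a bijection onto the polynomials of degree at most $m$ with constant term one. Its inverse is pole placement.

Given a reference model $M$ and a weight $W$, we study
$$J_{MR}(K)=\|W(M-M_K)\|^2,\qquad J^\star=\inf\{J_{MR}(K):\Delta_K\text{ stable}\},$$
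and we set $J_0=\|WM\|^2$.

With a filter $F$ and input spectrum $\Phi_u$, the asymptotic VRFT cost derived in [1] is, for both schemes,
$$\bar J_{VR}(K)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|R+PS-\frac{fP}{M}\Big|^2|F|^2\Phi_u\,d\omega .$$
Let $\tau\ge1$ be the delay of the plant. We call $M$ *all-pole* if
$$M=z^\tau A_M(1)/A_M(z),\qquad A_M\text{ real and stable},\quad\deg A_M\le n. \tag{2}$$
In this case we put $B_M=z^{-\tau}BA_M$, which has degree at most $m$.

**Proposition 1.** Let Assumption 1 and (2) hold. Let $F$ be independent of $K$, with $|F|^2\Phi_u$ integrable and not almost everywhere zero. Then the only local minimizer of $\bar J_{VR}$ is the gain with $\Delta_K=B_M/B_M(0)$. This gain is destabilizing whenever $B$ has a zero in $0<|z|<1$.

*Proof.* By (1), $A(R+PS-fP/M)=\Delta_K-\Delta_K(1)B_M/B_M(1)$. Hence $\bar J_{VR}$ is a nonnegative convex quadratic that vanishes exactly at the stated gain. The corresponding $\Delta_K$ vanishes at every nonzero zero of $B$. ∎

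For such plants, the minimum of $\bar J_{VR}$ under stability constraints is thus pushed to the boundary of the constraint set, whatever the filter.

## III. Set Membership identification and robust stability

### A. Uncertainty set

From one experiment, form the regressors $\hat\phi(k)=[y(k)\cdots y(k-n+1)\;\,u(k)\cdots u(k-n+1)]^T$ and the instruments $\xi(k)=[u(k)\cdots u(k-2n+1)]^T$. With sums over $k=0,\dots,N_d-1$, define
$$\hat\Gamma=\frac1{N_d}\sum_k\xi(k)\hat\phi(k)^T,\qquad\hat r=\frac1{N_d}\sum_k\xi(k)y(k+1).$$
Let $\Gamma$ be the value of $\hat\Gamma$ for $d=0$.

**Assumption 2.**
- $\|\Gamma^{-1}\|_\infty\le c_\Gamma$;
- for a known $\eta$, $\big|N_d^{-1}\sum_ku(k-i)d(k+1-l)\big|\le\eta$ for all $0\le i<2n$ and $0\le l\le n$. □

The first item is an excitation condition. For the second, suppose that the input is fixed in advance with $|u|\le\bar u$. Suppose also that $d$ is a martingale difference sequence bounded by one, passed through a filter whose impulse response has $\ell_1$ norm at most $\bar d$. Each sum is then a linear combination of the differences, with coefficients of $\ell_2$ norm at most $\bar u\bar d\sqrt{N_d}$. By Azuma's inequality and a union bound, the second item holds with probability at least $1-p$ for
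$$\eta=\bar u\bar d\sqrt{2\log\big(4n(n+1)/p\big)/N_d}. \tag{3}$$

We use the set
$$\Theta=\{\theta:\|\hat r-\hat\Gamma\theta\|_\infty\le2^n\eta\}. \tag{4}$$
When $\hat\Gamma$ is invertible, $\Theta$ is a parallelotope centred at $\hat\theta=\hat\Gamma^{-1}\hat r$.

**Proposition 2.** Under Assumptions 1 and 2, $\theta^o\in\Theta$. If $2nc_\Gamma\eta\le1$, then $\hat\Gamma$ is invertible and $\Theta$ has $\infty$-norm diameter at most $2^{n+2}c_\Gamma\eta$.

*Proof.* We have $y(k+1)-\hat\phi(k)^T\theta^o=A(z)d(k+1)$. Since $A$ is stable, its coefficients have absolute sum at most $2^n$, which gives the first claim. Moreover $\|\hat\Gamma-\Gamma\|_\infty\le n\eta$, so $\|\hat\Gamma^{-1}\|_\infty\le2c_\Gamma$. ∎

### B. The LMI problem

Let $\mathcal A_i,\mathcal B_i$ be the matrices at the vertices of $\Theta$. Given a target gain $\hat K$, we minimize $\sigma$ over $\sigma$, $L$, $G$ and symmetric $X_i$, subject to
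$$\begin{bmatrix}\sigma&L-\hat KG\\(L-\hat KG)^T&I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}X_i&\mathcal A_iG+\mathcal B_iL\\(\mathcal A_iG+\mathcal B_iL)^T&G+G^T-X_i\end{bmatrix}\succeq I\quad\forall i. \tag{5}$$
The second family is the stability condition of [22] used in [1], normalized by homogeneity. On a given polytope, (5) is therefore feasible whenever the problem of [1] is.

**Proposition 3.** Let $\Theta$ be any polytope.

(a) For every feasible point of (5), $K=LG^{-1}$ stabilizes all $\theta\in\Theta$.

(b) Let $\mathcal K$ be a compact set of gains that stabilize $\theta^o$. There is $r>0$ such that, if $\hat K\in\mathcal K$ and $\Theta$ lies within distance $r$ of $\theta^o$, then (5) has a solution and every solution gives $K=\hat K$.

*Proof.* (a) Since $G+G^T\succ X_i\succ0$, $G$ is invertible. Take the convex combination of the vertex inequalities that corresponds to $\theta$, and put $Y=\mathcal A_\theta+\mathcal B_\theta K$. Multiplying by $[I\;\,{-Y}]$ and its transpose gives $X-YXY^T\succ0$, with $X\succ0$.

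(b) For $Y=\mathcal A_{\theta^o}+\mathcal B_{\theta^o}\hat K$, solve $X-YXY^T=I$, and take $G=X_i=X$ and $L=\hat KX$. The second matrix in (5) is positive definite at $\theta^o$. By compactness it remains so near $\theta^o$, uniformly over $\mathcal K$. After scaling, $\sigma=0$ is feasible, and $\sigma=0$ forces $L=\hat KG$. ∎

It remains to compute the right target $\hat K$.

## IV. Ladder parameterization of the stabilizing gains

Fix $a\in(-1,1)$ and put
$$s=\kappa\frac{1-z}{1+z},\qquad\kappa=\frac{1+a}{1-a}.$$
This maps the unit disc onto $\operatorname{Re}s>0$, with $z=1\mapsto s=0$ and $z=a\mapsto s=1$. For a polynomial $Q$ of degree at most $m$ with $Q(1)\neq0$, let
$$Q^\sharp(s)=(1+s/\kappa)^m\,Q(z)/Q(1).$$
Then $K\mapsto\chi=\Delta_K^\sharp$ is a smooth bijection, with smooth inverse, from the stabilizing gains onto $\mathcal H_m$.

Let $\beta=\beta_1\cdots\beta_\ell\in\mathcal H_m$. Each factor is $\beta_k=1+\rho_1s+\rho_2s^2$, with $\rho_1>0$ and $\rho_2\ge0$ depending on $k$. A *section* for $\beta_k$ is a matrix
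$$\Sigma(s)=\begin{bmatrix}1+c_1s^2&h_1s\\h_2s&1+c_2s^2\end{bmatrix},\qquad\det\Sigma=\beta_k\beta_{k*},$$
with $h_1,h_2>0$. We require $c_1=c_2=0$ if $\rho_2=0$, and $c_1,c_2>0$ otherwise. The determinant condition reads
$$c_1c_2=\rho_2^2,\qquad h_1h_2=\rho_1^2+c_1+c_2-2\rho_2. \tag{6}$$
The sections are thus parameterized by $(t,v)\in\mathbb R^2$, with $t=0$ for a linear factor, through $c_1c_2=\rho_2^2$ and
$$\sqrt{c_1}-\sqrt{c_2}=\rho_1\sinh t,\qquad h_1=\rho_1e^{v}\cosh t,\qquad h_2=\rho_1e^{-v}\cosh t. \tag{7}$$

A *ladder* is a choice of one section $\Sigma_k$ for each factor. It generates
$$[\psi_k\;\,\chi_k]^T=\Sigma_k\cdots\Sigma_1\mathbf 1,\qquad Z_k=\psi_k/\chi_k .$$
We omit the index when $k=\ell$. The next lemma is a form of cascade synthesis [17], [18], proved here in the normalization that we need.

**Lemma 1.**

(a) For $\operatorname{Re}s\ge0$, each $\Sigma_k(s)$ maps $\{x\in\mathbb C^2:\operatorname{Re}(x_1\bar x_2)>0\}$ into itself. Every ladder has $\psi,\chi\in\mathcal H_m$ and
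$$\psi\chi_*+\psi_*\chi=2\beta\beta_*. \tag{8}$$
In particular, $\operatorname{Re}Z=|\beta/\chi|^2$ on the imaginary axis. Also, $|\arg Z_k(s)|\le|\arg s|$ for $\operatorname{Re}s>0$.

(b) If the quadratic factors have nonreal zeros, every $\chi\in\mathcal H_m$ is generated by a ladder.

*Proof.* (a) Direct expansion shows that a section multiplies $\psi\chi_*+\psi_*\chi$ by $\det\Sigma$, which gives (8). Likewise, on the imaginary axis it multiplies $\operatorname{Re}(x_1\bar x_2)$ by $|\beta_k|^2>0$.

Let $w$ be a constant with $\operatorname{Re}w>0$. The polynomial $\Sigma_{21}w+\Sigma_{22}$ has degree $\deg\beta_k$ and no imaginary zeros. Its zeros lie in the left half-plane for $w=1$, hence for all such $w$ by continuity. The ratio $(\Sigma_{11}w+\Sigma_{12})/(\Sigma_{21}w+\Sigma_{22})$ is therefore bounded and analytic in $\operatorname{Re}s\ge0$. Its real part is positive on the axis, hence throughout.

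This proves the mapping property, so $\psi_k$ and $\chi_k$ have no zeros in $\operatorname{Re}s\ge0$. The degrees follow from (8).

Finally, Poisson's formula gives, for any real rational $Z$ bounded in $\operatorname{Re}s\ge0$,
$$Z(s)=\frac1\pi\int_{\mathbb R}\frac{s\operatorname{Re}Z(j\omega)}{s^2+\omega^2}\,d\omega=\frac1\pi\int_{\mathbb R}\frac{|s|^4s^{-1}+\omega^2s}{|s^2+\omega^2|^2}\operatorname{Re}Z(j\omega)\,d\omega,\qquad\operatorname{Re}s>0. \tag{9}$$
If $\operatorname{Re}Z>0$, then $Z(s)$ is a positive combination of $s$ and $s^{-1}$. This gives the bound on the argument.

(b) By partial fractions, (8) has a unique real solution $\psi$ of degree at most $m$. It has degree $m$ and $\psi(0)=1$. Both $Z=\psi/\chi$ and $1/Z$ are bounded, with positive real part, in $\operatorname{Re}s\ge0$.

Let $-\alpha$ be a zero of $\beta_\ell$. By (9) we can write
$$Z(\alpha)=\frac{\alpha^{-1}+c_1\alpha}{h_2},\qquad\frac1{Z(\alpha)}=\frac{\alpha^{-1}+c_2\alpha}{h_1}$$
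with positive coefficients, except that we take $c_1=c_2=0$ when $\alpha$ is real. For the resulting matrix $\Sigma$, the first row of $\Sigma(\alpha)$ is $Z(\alpha)$ times the second. The real even polynomial $\det\Sigma$ thus vanishes at $\alpha$, so it equals $\beta_\ell\beta_{\ell*}$. Hence $\Sigma$ is a section.

The vector $\operatorname{adj}\Sigma\,[\psi\;\,\chi]^T$ vanishes at $\alpha$. It also vanishes at $-\alpha$, because (8) gives $\psi(-\alpha)=-Z(\alpha)\chi(-\alpha)$. Being real, it vanishes at all zeros of $\det\Sigma$, and these are simple. Therefore $[\tilde\psi\;\,\tilde\chi]^T=\Sigma^{-1}[\psi\;\,\chi]^T$ is polynomial, of degree at most $\tilde m=m-\deg\beta_\ell$, and equals $\mathbf 1$ at $s=0$. It satisfies (8) with $\beta/\beta_\ell$ in place of $\beta$. So both entries have degree $\tilde m$, with leading coefficients of the same sign.

For $\lambda\in[0,1]$, the polynomial
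$$\Sigma_{21}\big((1-\lambda)\tilde\psi+\lambda\tilde\chi\big)+\Sigma_{22}\tilde\chi$$
has degree $m$ and, by (a), no imaginary zeros. It equals $\chi$ at $\lambda=0$ and is a multiple of $\tilde\chi$ at $\lambda=1$. Hence $\tilde\chi\in\mathcal H_{\tilde m}$, and induction on $\ell$ completes the proof. ∎

From now on, $\beta$ is factored into real irreducible factors.

## V. Optimal tuning with robust stability guarantees: exact solution

### A. Controller design

**Assumption 3.** The model $M$ has the form (2). For some $a\in(-1,1)$,
$$|WM|^2=J_0\frac{1-a^2}{|1-az|^2}\quad\text{on }|z|=1,\qquad J_0>0. \qquad\square$$

This covers $M=(1-a)z^\tau/(1-az)$ with $W=1$, which is the choice made in all the examples of [1]. It also covers every all-pole model with $W=A_M/(1-az)$.

Use this value of $a$ in Section IV. Let $b=B_M^\sharp$, and let $\alpha_1,\dots,\alpha_m$ be its zeros. By Assumption 1, none of them lies on the imaginary axis. Put
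$$\zeta=b(1)=\Big(\frac2{1+a}\Big)^m\frac{B_M(a)}{B_M(1)}.$$
For $\gamma\in(-1,1)$, define
$$w_i=\sqrt{\gamma^2+(1-\gamma^2)\alpha_i^2}\quad(\operatorname{Re}w_i>0),\qquad g(w)=\prod_{i=1}^m\frac{w_i+w}{w_i+1},$$
$$\Omega(s)=\begin{bmatrix}\gamma&(1-\gamma)s\\(1+\gamma)s&-\gamma\end{bmatrix},\qquad\chi_\gamma(s)=\frac{[0\;\,1]\,g(\Omega(s))\,\mathbf 1}{g(-\gamma)}. \tag{10}$$

**Theorem 1.** Let Assumptions 1 and 3 hold, and consider either scheme.

(a) If $\zeta\le1/2$, then $J^\star=J_0$. No stabilizing gain attains this value, and none is a stationary point of $J_{MR}$.

(b) If $\zeta>1/2$, the equation
$$\prod_{i=1}^m\frac{w_i+1}{w_i+\gamma}=\zeta(1+\gamma) \tag{11}$$
has exactly one root $\gamma$ in $(-1,1)$, and $\gamma\ge0$. Its left side is nonincreasing in $\gamma$. The gain $K^\star$ defined by $\Delta_{K^\star}^\sharp=\chi_\gamma$ is stabilizing. Among all stabilizing gains, it is the unique minimizer and the only stationary point of $J_{MR}$. Moreover,
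$$J^\star=J_0\Big(1-\frac{1-\gamma}{1+\gamma}\prod_{i=1}^m\frac{w_i-\gamma}{w_i+\gamma}\Big). \tag{12}$$

(c) Let Assumption 2 also hold. Every gain returned by Algorithm 1 stabilizes all plants in $\Theta$, including the true one. If $\zeta>1/2$, there are $\eta_0,C>0$, depending only on $\theta^o$, $M$, $W$, $c_\Gamma$ and the scheme, such that for $\eta\le\eta_0$ the algorithm returns a gain with
$$J_{MR}(K)\le J^\star+C\eta^2. \qquad\square$$

We add three comments.

First, with $\eta$ as in (3), part (c) gives an excess cost of order $\log(2/p)/N_d$ with probability at least $1-p$. No filter, second experiment or prior distribution is needed. The constants $\eta_0$ and $C$ are not explicit.

Second, $\gamma=0$ corresponds to reflecting the unstable zeros. This value solves (11) only when the plant is minimum phase, and then $J^\star=0$.

Third, the optimal poles depend on the plant only through its zeros. We estimate these by instrumental variables, so the design is indirect. Plain VRFT estimates them too: for a first-order $M$ and $\tau=1$, the gain of Proposition 1 has $R_0=B/(\theta_{n+1}z)$.

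### B. The algorithm

**Algorithm 1** (exact tuning).

1. Compute $\hat\theta$ and the set $\Theta$ in (4). Stop if $\hat\Gamma$ is singular. Set $\hat\theta_{n+i}=0$ for $1\le i<\tau$.
2. For the plant $\hat\theta$, solve (11) by bisection and form $\chi_\gamma$.
3. Compute $\hat K$ by placing the poles of the plant $\hat\theta$ according to $\chi_\gamma$. If Theorem 1(b) does not apply to $\hat\theta$, take $\hat K=0$ instead.
4. If (5) is feasible, return $K=LG^{-1}$ from a solution, or from any feasible point if the infimum is not attained.

### C. Proof of Theorem 1

Let $\beta\in\mathcal H_m$ satisfy $\beta\beta_*=bb_*$. By Lemma 1, minimizing over stabilizing gains is the same as minimizing over ladders for $\beta$.

*Step 1: the cost depends on two numbers.* We have $M_K/M=b/\chi$. By Assumption 3, $J_{MR}/J_0$ is the Poisson average of $|1-b/\chi|^2$ at $z=a$, that is, at $s=1$. Since $|b/\chi|^2=\operatorname{Re}Z$ on the axis,
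$$\frac{J_{MR}}{J_0}=1-\frac{2\zeta-\psi(1)}{\chi(1)}. \tag{13}$$

*Step 2: both numbers factor over the sections.* In the $k$-th section, replace $(h_1,h_2)$ by $(h_1/Z_{k-1}(1),\,h_2Z_{k-1}(1))$, where $Z_0=1$. This preserves (6). It shifts the $k$-th parameter $v$ by a smooth function of the earlier parameters, so it is a diffeomorphism of the space of ladders. In the new coordinates, which we use for the rest of this proof,
$$\psi(1)=\prod_kU_k,\qquad\chi(1)=\prod_kV_k,\qquad U_k=1+c_1+h_1,\quad V_k=1+c_2+h_2.$$
Here $U_k$ and $V_k$ depend only on the $k$-th section. Furthermore,
$$\begin{bmatrix}\psi/\psi(1)\\\chi/\chi(1)\end{bmatrix}=\hat\Sigma_\ell\cdots\hat\Sigma_1\mathbf 1,\qquad
\hat\Sigma_k=\begin{bmatrix}(1+c_1s^2)/U_k&h_1s/U_k\\h_2s/V_k&(1+c_2s^2)/V_k\end{bmatrix}. \tag{14}$$

*Step 3: an auxiliary problem.* Fix $\gamma\in(-1,1)$ and put $\gamma_\pm=(1\pm\gamma)/2$. We claim that
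$$E_\gamma=\gamma_+\log\psi(1)+\gamma_-\log\chi(1)$$
has exactly one critical point, which is its global minimizer.

By Step 2, it suffices to treat a single term $\gamma_+\log U+\gamma_-\log V$. We have $U,V>1$, and by (7), $\max(U,V)\to\infty$ as $|t|+|v|\to\infty$. A minimizer therefore exists.

At a critical point, the derivative in $v$ gives $\gamma_+h_1/U=\gamma_-h_2/V$. So, for some $\mu>0$,
$$h_1=\gamma_-\mu U,\qquad h_2=\gamma_+\mu V. \tag{15}$$
For a quadratic factor, we also differentiate with respect to $\log c_1$ at fixed $v$. By (6), both $\log h_1$ and $\log h_2$ have derivative $(c_1-c_2)/(2h_1h_2)$. Using (15), we obtain
$$\frac{\gamma_+c_1}U-\frac{\gamma_-c_2}V+\frac{c_1-c_2}{\mu UV}=0.$$
Multiplication by $\mu UV$ gives $c_1(1+h_2)=c_2(1+h_1)$. Adding $c_1c_2$ to both sides gives $c_1/U=c_2/V$. Call this common value $c>0$, and put $c=0$ for a linear factor.

Since $\Omega^2=(\gamma^2+(1-\gamma^2)s^2)I$, a comparison of entries now yields
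$$\hat\Sigma_k=g_k(\Omega),\qquad g_k(w)=1+\frac\mu2(w-1)+\frac{c}{1-\gamma^2}(w^2-1).$$
Thus $\det\hat\Sigma_k=g_k(w)g_k(-w)$, where $w^2=\gamma^2+(1-\gamma^2)s^2$. This determinant vanishes at the zeros of $\beta_k$. Hence $g_k$ vanishes at $w_i$ or at $-w_i$, for each $w_i$ belonging to this factor. The sign is forced:

- For a linear factor, $g_k$ is increasing, with $g_k(\gamma)=1/U>0$ and $g_k(-\gamma)=1/V>0$. Its zero is negative, so it is $-w_i$.
- For a quadratic factor, $w_i$ is nonreal, so the zeros of the real polynomial $g_k$ are conjugate. Their sum is negative, because $\mu,c>0$. They are therefore $-w_i$ and $-\bar w_i$.

Together with $g_k(1)=1$, this determines $g_k$, hence $U$, $V$ and the section. The claim is proved.

All the $\hat\Sigma_k$ are polynomials in the same matrix $\Omega$, and their product is $g(\Omega)$. By (14), the minimizing ladder has
$$\psi(1)=1/g(\gamma),\qquad\chi(1)=1/g(-\gamma),\qquad\chi=\chi_\gamma. \tag{16}$$
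In particular, $\chi_\gamma$ is well defined and belongs to $\mathcal H_m$.

*Step 4: the scalar equation.* By (16), the left side of (11) is the value of $\psi(1)$ at the minimizer of $\lambda\log\psi(1)+\log\chi(1)$, where $\lambda=\gamma_+/\gamma_-$. Adding the optimality inequalities for two values of $\lambda$ shows that it is nonincreasing in $\lambda$, hence in $\gamma$.

At $\gamma=0$ it equals $\beta(1)$. Since $b/\beta$ is stable and all-pass, $\beta(1)\ge\zeta$, with equality only if $b=\beta$. As $\gamma\to1$, the left side tends to $1$. For $\zeta>1/2$, equation (11) therefore has exactly one root, and it lies in $[0,1)$.

*Step 5: global optimality.* Let $\zeta>1/2$, let $\gamma$ be the root, and put $\lambda=\gamma_+/\gamma_-$. For every ladder with $\psi(1)<2\zeta$,
$$\log\frac{2\zeta-\psi(1)}{\chi(1)}=\Big[\log(2\zeta-\psi(1))+\lambda\log\psi(1)\Big]-\frac{E_\gamma}{\gamma_-}.$$
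The bracket is largest at $\psi(1)=\zeta(1+\gamma)$. By (11), the unique minimizer of $E_\gamma$ has exactly this value of $\psi(1)$. It is therefore the unique maximizer of the left side, and its cost is below $J_0$. Ladders with $\psi(1)\ge2\zeta$ cost at least $J_0$. This proves that $K^\star$ is the unique minimizer. Formula (12) follows from (11), (13) and (16).

If $\zeta\le1/2$, then $\psi(1)>1\ge2\zeta$, so every cost exceeds $J_0$. Letting one parameter $v$ tend to $-\infty$ keeps $\psi(1)$ bounded and sends $\chi(1)$ to infinity. Hence $J^\star=J_0$.

*Step 6: stationary points.* Let $K$ be a stationary stabilizing gain. By (13) and the chain rule, any ladder that generates it satisfies
$$\psi(1)\,d\log\psi(1)+(2\zeta-\psi(1))\,d\log\chi(1)=0.$$
Since $\partial_v\log\psi(1)>0>\partial_v\log\chi(1)$, we get $2\zeta>\psi(1)>1$. This excludes case (a). In case (b), put $\gamma=\psi(1)/\zeta-1\in(-1,1)$. The displayed identity says that the ladder is critical for $E_\gamma$. By Step 3, $\gamma$ solves (11) and $K=K^\star$.

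*Step 7: finite data.* The stability claim follows from Propositions 2 and 3(a).

Now let $\theta$ vary near $\theta^o$ among the plants with delay $\tau$. The power sums of the $w_i$ are contour integrals against $b'/b$, along fixed contours that avoid the imaginary axis. So the coefficients of $g$ are analytic in $(\gamma,\theta)$. The left side of (11) minus the right side has $\gamma$-derivative at most $-\zeta<0$. By the implicit function theorem, the root is smooth in $\theta$, and so is the gain $K^\star(\theta)$.

Proposition 2 now gives $\|\hat K-K^\star\|=O(\eta)$. Apply Proposition 3(b) to a closed ball of stabilizing gains around $K^\star$. For small $\eta$, the algorithm returns $\hat K$. Finally, $J_{MR}$ is smooth near $K^\star$ and its gradient vanishes there, so $J_{MR}(\hat K)-J^\star=O(\eta^2)$. ∎

## VI. Optimal tuning with robust stability guarantees: general reference models

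### A. Controller design

Without Assumption 3, the cost no longer factors over the sections. It still depends on a ladder only through a few numbers, and their count is independent of $n$.

**Assumption 4.** $M$ and $W$ are real rational, causal and stable, and $W$ has no zeros on the unit circle. The sum of their orders is $\nu$. □

In this section we take $a=0$ and $b=B^\sharp$, so that $M_K=b/\chi$. Again, $\beta\in\mathcal H_m$ satisfies $\beta\beta_*=bb_*$. Let $D\ge1$ be the least number such that all nonzero coefficients of the factors $\beta_k$ lie in $[e^{-D},e^D]$. It grows only logarithmically as a plant zero approaches the unit circle.

We count arithmetic operations, comparisons, roundings and elementary functions at unit cost, and regard the zeros of $B$ as given.

**Theorem 2.** Let Assumptions 1 and 4 hold, let $0<\epsilon<1$, and consider either scheme.

(a) Applied to a given plant, steps 2–4 of Algorithm 2 produce a stabilizing gain with $J_{MR}\le J^\star+\epsilon$. They use $(CnD/\epsilon)^{O(\nu+1)}$ operations, where $C$ depends only on $M$ and $W$.

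(b) Let Assumption 2 also hold. Every gain returned by Algorithm 2 stabilizes all plants in $\Theta$, including the true one. There is $\eta_0>0$, depending only on $\theta^o$, $M$, $W$, $c_\Gamma$, $\epsilon$ and the scheme, such that for $\eta\le\eta_0$ the algorithm returns a gain with $J_{MR}(K)\le J^\star+3\epsilon$. □

The comparison is with all stabilizing gains, with no bound on their size or stability margin. The operation count covers the target gain only. Like its counterpart in [1], problem (5) has one block per vertex, here $4^n$.

### B. The algorithm

Consider the point $0$ and the poles of $M(1/z)$ and $W(1/z)$. Counted with multiplicity, these are $\nu+1$ points, and they lie in the interior of a disc $\mathcal D=\{|z|\le r\}$ with $r<1$.

The *jet* of a function analytic on $\mathcal D$ is the vector of its Taylor coefficients at these points, of orders below the multiplicities. The *signature* of a partial ladder is the pair of jets of $\log\psi_k$ and $\log\chi_k$. These are regarded as functions of $z$, and taken real at $z=0$.

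Set $H=C_1(nD+\log(1/\epsilon))$ and $\delta=\epsilon/(C_2n)$, where $C_1$ and $C_2$ are sufficiently large constants depending only on $M$ and $W$.

**Algorithm 2** (tuning for general models).

1. Compute $\hat\theta$ and $\Theta$. Stop if $\hat\Gamma$ is singular. Apply steps 2–4 to $\hat\theta$, or take $\hat K=0$ if $\hat\theta$ violates Assumption 1.
2. Start from the list that contains only the empty ladder.
3. For $k=1,\dots,\ell$, extend every listed ladder by every section whose parameters (7) lie in $\delta\mathbb Z\cap[-H,H]$. Divide the signature space into cubes of side $\delta$, and keep one ladder from each occupied cube.
4. Select the complete ladder of least cost, and compute $\hat K$ by pole placement.
5. Finish as in step 4 of Algorithm 1.

### C. Proof of Theorem 2

In Steps 1–4, $C$ and the constants in $O(\cdot)$ depend only on $M$ and $W$. Arguments of $\psi$, $\chi$, $\beta$ and $Z$ are values of $s$, and $s=1$ corresponds to $z=0$.

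By (8), $\|M_K\|^2=Z(1)$ and
$$J_{MR}=J_0-2\langle WM_K,WM\rangle+\langle WZ,W\rangle. \tag{17}$$
By the residue theorem, the two inner products are fixed linear functions of the jets of $M_K$ and $Z$.

We use three elementary properties of jets:

- By Cauchy's estimates, the norm of a jet is at most $C$ times the supremum of the function on $\mathcal D$.
- By Hermite interpolation, every vector is the jet of a polynomial whose supremum on $\mathcal D$ is at most $C$ times its norm.
- The jet of an analytic expression depends only on the jets of its arguments.

*Step 1: a bounded comparison ladder.* We claim that some ladder has all parameters in $[-H,H]$, satisfies $\|M_K\|\le C$, and costs at most $J^\star+\epsilon/2$.

A section with zero parameters maps $\mathbf 1$ to $\beta_k\mathbf 1$. Take all parameters zero, except $v=-H$ in the last section. Then $Z(1)\le3e^{2D-H}$, so the cost is at most $J_0+\epsilon/4$ for large $C_1$. This proves the claim if $J^\star\ge J_0-\epsilon/4$.

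Otherwise, choose a ladder with cost below both $J_0-\epsilon/4$ and $J^\star+\epsilon/2$. Then $\|WM_K\|\le2\|WM\|$, so $\|M_K\|\le C$. By (17), $\langle WM_K,WM\rangle\ge\epsilon/8$, so $|M_K|\ge\epsilon/C$ somewhere in $\mathcal D$.

The function $Y=\beta/\chi$ has no zeros in the unit disc. It satisfies $|Y|\ge|M_K|$ there, and $\|Y\|=\|M_K\|$. In particular, $|Y|\le C'$ on $|z|\le(1+r)/2$. Harnack's inequality for $\log(C'/|Y|)$ gives
$$\log\chi(1)\le\log\beta(1)+C\log(C/\epsilon).$$
Also, $\psi(1)=Z(1)\chi(1)\le C\chi(1)$ and $\log\beta(1)\le CnD$.

Every $\Sigma_k(1)$ is entrywise at least the identity. Hence every section coefficient is at most $\psi(1)+\chi(1)$. By (7), $\max(h_1,h_2)\ge\frac12e^{|t|+|v|-D}$. The claim follows for large $C_1$.

*Step 2: rounding a section.* On $\mathcal D$ we have $|\arg s|\le\vartheta$ for some fixed $\vartheta<\pi/2$. By Lemma 1, $|\arg Z_k|\le\vartheta$ there as well.

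For an irreducible quadratic factor, $4\rho_2>\rho_1^2$, so (7) gives
$$\frac{d\log c_1}{dt}=\frac{2\rho_1\cosh t}{\sqrt{\rho_1^2\sinh^2t+4\rho_2}}\le2 .$$
Rounding $(t,v)$ to the grid thus changes each section coefficient by a factor $1+O(\delta)$. Now
$$\psi_k=s\psi_{k-1}\Big(\frac1s+c_1s+\frac{h_1}{Z_{k-1}}\Big),\qquad\chi_k=s\chi_{k-1}\Big(\frac1s+c_2s+h_2Z_{k-1}\Big).$$
All terms in the parentheses lie in the sector $|\arg|\le\vartheta$. The modulus of each sum is therefore at least $\cos\vartheta$ times the sum of the moduli. So $\psi_k$ and $\chi_k$ change by factors $1+O(\delta)$ on $\mathcal D$, and the signature changes by $O(\delta)$.

*Step 3: later sections do not amplify the error.* Consider two partial ladders of length $k$ whose signatures differ by $O(\delta)$. If the first generates $(\psi_k,\chi_k)$, the second has the same jets as $(\psi_ke^{\pi_1},\chi_ke^{\pi_2})$, for polynomials $\pi_1,\pi_2$ that are $O(\delta)$ on $\mathcal D$.

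Append the same remaining sections to both ladders. Let $[T_1\;\,T_2]$ be a row of the product of these sections, at a point of $\mathcal D$. By Lemma 1(a), $T_1w+T_2\ne0$ whenever $\operatorname{Re}w>0$. This implies $|T_1w+T_2|\ge|T_1|\operatorname{Re}w$. Taking $w=Z_k$ gives
$$|T_1\psi_k|+|T_2\chi_k|\le(1+2/\cos\vartheta)\,|T_1\psi_k+T_2\chi_k|.$$
Consequently, the final $\psi$ and $\chi$ of the second ladder have the same jets as those of the first, multiplied by functions that are $1+O(\delta)$ on $\mathcal D$. The constant does not depend on the number of appended sections.

*Step 4: accuracy and operation count.* Start from the ladder of Step 1. For $k=1,\dots,\ell$, round its $k$-th section, and replace its first $k$ sections by the representative that the algorithm keeps in the same cube. The process ends with a ladder of the final list.

By Steps 2 and 3, the functions $M_K$ and $Z$ of this ladder have the same jets as the original ones, multiplied by functions that are $1+O(n\delta)$ on $\mathcal D$. The original ones are bounded by $C$ on $\mathcal D$, because $\|M_K\|^2=Z(1)\le C$ and $\operatorname{Re}Z>0$. By (17), the cost changes by at most $Cn\delta$, which is at most $\epsilon/2$ for large $C_2$.

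For listed ladders, $0\le\log\psi_k(1)\le CnH$. Since the zeros of $\psi_k$ lie in the left half-plane, $|\psi_k'(s)/\psi_k(s)|\le m/\operatorname{Re}s$. The same bounds hold for $\chi_k$. All signatures are therefore bounded by $CnH$.

Each list thus has at most $(CnH/\delta)^{4(\nu+1)}$ members. Each member has at most $(2H/\delta+1)^2$ extensions, and each extension takes polynomially many operations. This proves (a).

*Step 5: finite data.* The stability claim follows from Propositions 2 and 3(a).

For $\hat\theta$ near $\theta^o$, the numbers $D$ and $H$ stay bounded. Lemma 1(a) does not require irreducible factors, so the polynomials selected by the algorithm lie in a fixed compact set $\mathcal X\subset\mathcal H_m$. Add to $\mathcal X$ one polynomial that is $\epsilon$-optimal for $\theta^o$.

Let $K(\theta,\chi)$ be the pole placement gain, which is continuous. For $\hat\theta$ close enough to $\theta^o$, the gains $K(\hat\theta,\chi)$ with $\chi\in\mathcal X$ lie in a compact set of gains that stabilize $\theta^o$. By uniform continuity, we can also ensure that the true cost of $K(\hat\theta,\chi)$, and its cost computed for the plant $\hat\theta$, are both within $\epsilon/3$ of $J_{MR}(K(\theta^o,\chi))$.

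Part (a), applied to $\hat\theta$, then gives $J_{MR}(\hat K)\le J^\star+3\epsilon$. By Propositions 2 and 3(b), the algorithm returns $\hat K$ for small $\eta$. ∎

## VII. Examples

We evaluate Theorem 1 at the nominal parameters printed in [1]. The figures are rounded values of the formulas, not simulation results. In both cases $n=3$, $\tau=1$ and $W=1$.

### A. Example 1: a unique optimum

Here $B=0.0367z+0.1038z^2+0.0179z^3$. The continuous-time plant is minimum phase, but sampling introduces a zero at $z\approx-0.378$. By Proposition 1, the unconstrained VRFT minimizer is destabilizing for every fixed filter.

For the model with $a=0.6$, we have $J_0=0.25$. The zeros of $b$ are $8.867$, $-5.810$, $-1$ and $-4$, the last with multiplicity $m-3$.

| Design | $\zeta$ | $\gamma$ | $J_{MR}/J_0$ |
|---|---|---|---|
| Reflection of the unstable zero | – | $0$ | $0.405$ |
| Optimum, feedforward action | $3.250$ | $0.085$ | $0.377$ |
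| Optimum, integral action | $4.062$ | $0.077$ | $0.376$ |

### B. Example 2: no optimum

Here $B=0.7617z-0.346z^2-0.4948z^3$ and $a=0.925$. Since $B(a)>0>B(1)$, we have $\zeta<0$. By Theorem 1(a), every stabilizing gain of either scheme costs more than $\|M\|^2$, and the infimum is not attained. The test $\zeta>1/2$ thus shows, before any tuning, that this reference model or weight should be changed.

## VIII. Conclusions

For the two schemes of [1], and plants satisfying Assumption 1, the true model reference cost can be minimized globally over the stabilizing gains. Under Assumption 3 the problem reduces to one monotone scalar equation. Under Assumption 4 it admits a polynomial approximation scheme for each fixed model and weight. The robust stability guarantee of [1] is retained, and the optimality guarantees hold for the true plant once the uncertainty set is small enough.

Two questions remain open. One is optimality when the uncertainty set is so large that the stability LMIs exclude the target gain. The other is whether a closed form exists beyond Assumption 3.
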